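# A sharp compactness threshold for the full-cut shrinking projection method in $q$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator from a smooth and $q$-uniformly convex Banach space into a smooth, strictly convex and reflexive Banach space, and let $c_k(A)$ be its Gelfand numbers. We study the shrinking projection method with full cuts for split feasibility problems governed by $A$. We prove that the best residual after $n$ steps decays faster than every power of $1/n$ for all consistent problems if and only if $\log(1/c_k(A))/(k\log k)\to\infty$. The same condition characterizes superpolynomial norm convergence for all problems satisfying Slater's condition. If the domain is a Hilbert space and $c_k(A)$ decays geometrically or more slowly, then the general residual exponents, $1/2$ for consistent problems and $1$ under Slater's condition, cannot be improved.

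*2020 Mathematics Subject Classification.* 47J25, 47B06, 90C25.

*Key words and phrases.* Split feasibility problem, shrinking projection method, compact operator, Gelfand numbers, rate of convergence.

## 1. Introduction

Let $A:E\to F$ be a nonzero bounded linear operator between real Banach spaces, and let $C\subset E$ and $D\subset F$ be closed and convex. The *split feasibility problem* of Censor and Elfving [1] asks for a point of $C\cap A^{-1}D$. It is *consistent* if such a point exists, and it satisfies *Slater's condition* if $A(C)$ meets the interior of $D$. Takahashi [15] solved it in Banach spaces by the shrinking projection method of Takahashi, Takeuchi and Kubota [16]. Below, $P$ denotes a metric projection and $J$ a duality mapping.

**Theorem 1.1** ([15, Theorem 3.3]). *Assume that $E$ and $F$ are uniformly convex and smooth, the problem is consistent, and $0<r\|A\|^2<1$. Starting from $x_1\in E$ and $C_1=C$, put*
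$$
\begin{cases}
z_n=x_n-rJ_E^{-1}A^*J_F(Ax_n-P_DAx_n),\\
C_{n+1}=\{z\in C_n:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}
$$
*Then $x_n\to P_{C\cap A^{-1}D}x_1$.*

We write the method in terms of the depth of its cuts. Given $u\in E$, $C_1=C$ and $0<\theta_n\le1$, let
$$
\begin{cases}
x_n=P_{C_n}u,\qquad \rho_n=\|Ax_n-P_DAx_n\|,\\
C_{n+1}=\{z\in C_n:\langle Ax_n-Az,J_F(Ax_n-P_DAx_n)\rangle\ge\theta_n\rho_n^2\}.
\end{cases}\tag{1.1}
$$
After its first step, the scheme of Theorem 1.1 is (1.1) with
$$
\theta_n=r\|A^*J_F(Ax_n-P_DAx_n)\|^2/\rho_n^2. \tag{1.2}
$$
We speak of *full cuts* when $\theta_n\equiv1$. A full cut is the preimage of the half-space supporting $D$ at $P_DAx_n$. It corresponds to a self-adaptive step size of the kind used in [8]. We measure progress by the *best residual*
$$
\varepsilon_n=\min\{\rho_1,\dots,\rho_n\}.
$$

The scheme (1.1) is a cutting-plane method in the sense of [2, 5], and such methods can be very slow in high dimension [9]. In Hilbert spaces one easily gets $\varepsilon_n=O(n^{-1/2})$. Under regularity assumptions, Pang [11] and Oustry and Cerulli [10] proved $O(1/n)$ estimates for methods of this type with strongly convex objectives. Linear rates for related methods are known for polytopes [7] and for nondegenerate solutions [4].

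These results make no use of the compactness of $A$, which is typical of inverse problems. For related greedy algorithms, compactness is very useful. Polynomial decay of widths or entropy numbers yields corresponding rates for reduced basis methods [3] and for the orthogonal greedy algorithm [13]. One may therefore ask how compact $A$ must be for (1.1) to be fast for all $C$ and $D$.

In this paper, we answer this question when $E$ is smooth and $q$-uniformly convex and $F$ is smooth, strictly convex and reflexive. With full cuts, $\varepsilon_n$ decays faster than every power of $1/n$ for all consistent problems if and only if
$$
\frac{\log(1/c_k(A))}{k\log k}\longrightarrow\infty. \tag{1.3}
$$
Here $c_k(A)$ are the Gelfand numbers, which are the singular values when $A$ is a compact operator between Hilbert spaces. Thus the threshold lies at factorial decay (Theorem 3.6). For a Hilbert space $E$, even geometric decay leaves the worst-case exponent unchanged (Theorem 3.7).

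Our upper bounds hold whenever $\inf_n\theta_n>0$. In particular, they apply to the scheme of Theorem 1.1 under Slater's condition. Our lower bounds concern full cuts and hold for infinitely many $n$.

## 2. Preliminaries

From now on, $F$ is smooth, strictly convex and reflexive. The space $E$ is smooth and *$q$-uniformly convex* for some $q\ge2$, that is, its modulus of convexity satisfies $\delta_E(t)\ge a_Et^q$ with $a_E>0$. Hilbert spaces have this property with $q=2$, and $L^r$, $1<r<\infty$, has it with $q=\max\{r,2\}$. We use two standard facts from [14]: $J_E$ is norm-to-weak\* continuous, and
$$
\langle w-P_Dy,J_F(y-P_Dy)\rangle\le0,\qquad \forall y\in F,\ w\in D. \tag{2.1}
$$
The Euclidean norm is written $|\cdot|$. The letter $K$ denotes positive constants which may change from line to line.

The *Gelfand numbers* of $A$ are
$$
c_k(A)=\inf\{\|A|_Z\|:Z\subset E\text{ a closed subspace},\ \operatorname{codim}Z<k\};
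$$
see [12]. They are all positive if $A$ has infinite rank. Put
$$
\omega(A)=\inf\{\omega>0:c_k(A)\le k^{-k/\omega}\text{ for all large }k\},
$$
where $\inf\emptyset=\infty$. Then (1.3), with $\log(1/0)=\infty$, means that $\omega(A)=0$.

For a consistent problem, let $z_0=P_{C\cap A^{-1}D}u$, $R=\|z_0-u\|$ and $\varphi_n=\|x_n-u\|$. If $\rho_n>0$, put
$$
y_n^*=\rho_n^{-1}J_F(Ax_n-P_DAx_n),\qquad \ell_n(z)=\langle Az-Ax_n,y_n^*\rangle+\theta_n\rho_n.
$$
Then $C_{n+1}=\{z\in C_n:\ell_n(z)\le0\}$, and (2.1) gives
$$
\ell_n(z)\le\langle Az-P_DAx_n,y_n^*\rangle\le\operatorname{dist}(Az,D). \tag{2.2}
$$
Hence every $C_n$ contains $C\cap A^{-1}D$, the scheme is well defined, and $\varphi_n\le\varphi_{n+1}\le R$. If some $\rho_n$ vanishes, the sequence equals $z_0$ from then on. We ignore this trivial case in asymptotic estimates.

**Lemma 2.1.** *Suppose that the problem is consistent.*

(1) *If $\inf_n\theta_n>0$, then $\varepsilon_n=O(n^{-1/q})$.*

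(2) *Under Slater's condition, $\|x_n-z_0\|^q\le K\varepsilon_n$ and $\inf_n\|A^*y_n^*\|>0$.*

(3) *Under Slater's condition, if $q=2$ and $\inf_n\theta_n>0$, then $\varepsilon_n=O(1/n)$.*

*Proof.* Let $y\in C_n$ and $\|y-u\|\le R$. Since $(x_n+y)/2\in C_n$, uniform convexity gives
$$
a_E\|y-x_n\|^q\le R^{q-1}(\|y-u\|-\varphi_n). \tag{2.3}
$$
Also $\|A\|\|x_{n+1}-x_n\|\ge\theta_n\rho_n$. Therefore
$$
a_E(\theta_n\rho_n/\|A\|)^q\le R^{q-1}(\varphi_{n+1}-\varphi_n), \tag{2.4}
$$
and summation proves (1).

Suppose that $\hat x\in C$ and that $D$ contains the closed ball of radius $b>0$ about $A\hat x$. Then $(bx_n+\rho_n\hat x)/(b+\rho_n)$ belongs to $C\cap A^{-1}D$, so $R-\varphi_n\le K\rho_n$. By monotonicity, $R-\varphi_n\le K\varepsilon_n$. Now (2.3) with $y=z_0$ gives the first part of (2). Applying (2.1) to the ball gives $\langle x_n-\hat x,A^*y_n^*\rangle\ge b$, which proves the second part.

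For (3), put $h_n=R-\varphi_n$. We have $h_n^2\le K(h_n-h_{n+1})$, so $h_n=O(1/n)$. Summing (2.4) from $n$ to $2n$ gives $n\varepsilon_{2n}^2\le Kh_n$. □

The next lemma is a form of the determinant argument of DeVore, Petrova and Wojtaszczyk [3].

**Lemma 2.2.** *Let $B$ be a $2d\times2d$ matrix with $B_{mm}\ge\alpha>0$, $|B_{mj}|\le\beta$ for $m\le j$, and $|B_{mj}|\le\eta$ for $m>j$. If $B$ is entrywise within $\eta$ of a matrix of rank at most $d$, then $8d^2\beta\eta\ge\alpha^2$.*

*Proof.* The upper triangular part of $B$ has determinant at least $\alpha^{2d}$. Its singular values are at most $2d\beta$. It is entrywise within $2\eta$ of a matrix of rank at most $d$, so its last $d$ singular values are at most $4d\eta$. □

We also need a factorization obtained by a triangular selection familiar from the theory of $s$-numbers [12].

**Lemma 2.3.** *Let $E_0\subset E$ be a closed subspace of codimension $k_0$, let $e\in E$, and let $0<c\le c_{k_0+d+1}(A)$. There are linear maps $U:\mathbb R^d\to E_0$ and $V:F\to\mathbb R^d$ such that*
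$$
VAU=I,\qquad VAe=0,\qquad \|U\|\le1,\qquad \|V\|\le4^{d+1}/c.
$$
*If $E$ is a Hilbert space, $U$ can be taken isometric.*

*Proof.* For $i=1,\dots,d+1$, choose a unit vector $u_i\in E_0\cap\bigcap_{l<i}\ker A^*f_l$ with $\|Au_i\|\ge c/2$, and a unit functional $f_i$ norming $Au_i$. The matrix $B_{li}=f_l(Au_i)/\|Au_i\|$ is lower triangular, with unit diagonal and entries bounded by $1$. Forward substitution gives $\|B^{-1}\|_{\infty\to\infty}\le2^d$. Put
$$
U'\xi=\frac1{\sqrt{d+1}}\sum_i\xi_iu_i,\qquad
V'y=\sqrt{d+1}\,\operatorname{diag}(\|Au_i\|^{-1})B^{-1}(f_l(y))_l.
$$
Then $V'AU'=I$, $\|U'\|\le1$ and $\|V'\|\le(d+1)2^{d+1}/c$. Take a linear isometry $Q:\mathbb R^d\to\mathbb R^{d+1}$ whose range is orthogonal to $V'Ae$, and set $U=U'Q$, $V=Q^{\mathsf T}V'$.

In the Hilbert case, take the polar decomposition $U=U_0T$ and replace $(U,V)$ by $(U_0,TV)$. □

Finally, if a finite family of intervals of integers has at most $W$ pairwise disjoint members, then some set of at most $W$ integers meets every member. To see this, repeatedly select the least right endpoint and discard the intervals containing it.

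## 3. Main results

We begin with the upper bound. Translating and rescaling the data multiplies the residuals by a constant and preserves $\theta_n$ and $\omega(A)$. Thus we may normalize $u$, $R$ and $\|A\|$.

**Lemma 3.1.** *Consider a consistent problem with $u=0$, $R\le1$, $\|A\|\le1$ and $\theta_n\ge\kappa>0$. There are $K,\epsilon_0>0$, depending only on $q,a_E,\kappa$, with the following property. Let $0<\epsilon<\epsilon_0$ and $L=\log(1/\epsilon)$, and suppose that*
$$
1\le d\le L,\qquad c_d(A)<\epsilon^{2q+3},\qquad \varepsilon_N\ge\epsilon.
$$
*Then $N\le(KL^7)^{d+2}$.*

*Proof.* All indices lie in $\{1,\dots,N\}$. Put
$$
M_{mj}=\ell_j(x_m),\qquad \gamma=a_E(\kappa\epsilon)^q,\qquad
\eta=\frac{\kappa^2\epsilon^2}{32d^2},\qquad \sigma=\epsilon^{2q+3}.
$$
By (2.2),
$$
-2\le M_{mj}\le\rho_m\le2,\qquad M_{mm}\ge\kappa\rho_m,\qquad M_{mj}\le0\quad(j<m). \tag{3.1}
$$
By (2.4), $\varphi_{m+1}-\varphi_m\ge\gamma$ and $N\le1/\gamma$. We take $\epsilon_0$ so small that
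$$
\sigma<\min\{\eta,\ \eta\gamma^2/4,\ \kappa^2\epsilon/(32d^3)\}. \tag{3.2}
$$

Choose $Z$ of codimension less than $d$ with $\|A|_Z\|\le\sigma$. By the Hahn–Banach theorem, each $A^*y_j^*$ is within $\sigma$ of $Z^\perp$. Allowing one more dimension for the constant terms, we see that $M$ is entrywise within $\sigma$ of a matrix $\widetilde M$ of rank at most $d$.

Fix $n$. If a probability vector $(a_m)$ satisfies $\sum_ma_mM_{mj}\le0$ for all $j<n$, then $\sum_ma_mx_m\in C_n$, and hence $\sum_ma_m\varphi_m\ge\varphi_n$. The unit mass at $n$ satisfies these constraints and gives equality. Linear programming duality provides $\mu_j^n\ge0$, $j<n$, such that
$$
\sum_{j<n}\mu_j^nM_{mj}\ge\varphi_n-\varphi_m\qquad\text{for all }m. \tag{3.3}
$$
Taking $m=n$ shows that $M_{nj}=0$ whenever $\mu_j^n>0$.

*Step 1: bounded multipliers.* Call a pair $j<n$ *frozen* if $|M_{mj}|\le\eta$ for all $m\ge n$. There cannot be $2d$ frozen pairs with disjoint intervals $(j,n]$. Otherwise Lemma 2.2, applied to the principal submatrix on their indices $j$, would give $16d^2\eta\ge\kappa^2\epsilon^2$. So fewer than $2d$ integers meet all these intervals. Cutting just before these integers, we divide $\{1,\dots,N\}$ into at most $2d$ intervals, none containing a frozen pair.

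Fix one such interval $I$, with first element $a_0$. By (3.1) and (3.3), $\mu_j^n|M_{mj}|\le1$ for $m\ge n$. Consequently $\mu_j^n\le1/\eta$ whenever $j<n$ both belong to $I$.

*Step 2: few multipliers.* Let $n\in I$, $n>a_0$. Apply Carathéodory's theorem to the columns of $\widetilde M$ with weights $\mu_j^n$, $a_0\le j<n$. We obtain nonnegative weights $\nu_j^n$ with the same total and the same weighted sum of columns, supported on at most $d+1$ of the indices with $\mu_j^n>0$. The corresponding sums of columns of $M$ differ entrywise by at most $2\sigma N/\eta\le\gamma/2$. Dropping nonpositive terms before and after this replacement, we get
$$
\sum_{a\le j<n}\nu_j^nM_{mj}\ge\varphi_n-\varphi_m-\gamma/2
\qquad(a_0\le a<n,\ m\ge a). \tag{3.4}
$$

Let $w=\sum_{a\le j<n}\nu_j^n$. For $a\le m'<n$, (3.4) gives
$$
w\rho_{m'}\ge(\varphi_n-\varphi_{m'})/2>0.
$$
Choose $j=j(a,n)\in[a,n)$ with $\nu_j^n\ge w/(2d)$. From (3.1) and (3.4),
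$$
|M_{mj}|\le2d\rho_m\qquad(a\le m<n). \tag{3.5}
$$
For $m>n$, all terms on the left of (3.4) are nonpositive, so $\nu_j^n|M_{mj}|\le2(\varphi_m-\varphi_n)$. Since also $M_{nj}=0$, we have
$$
|M_{mj}|\le8d\rho_{m'}\frac{\varphi_m-\varphi_n}{\varphi_n-\varphi_{m'}}
\qquad(a\le m'<n\le m). \tag{3.6}
$$

*Step 3: few disjoint intervals.* Fix $a\in I$. We claim that at most $W=KL^7$ of the intervals $(j(a,n),n]$, where $n\in I$ and $n>a$, can be pairwise disjoint.

The residuals fall into $O(L)$ dyadic classes. Consider disjoint intervals $(j_i,n_i]$, listed from left to right, with $\rho\le\rho_{j_i}\le2\rho$ for some $\rho\ge\epsilon$. Put $\Delta_i=\varphi_{j_i}-\varphi_{j_1}$. By (3.5), and by (3.6) with $m'=j_1$,
$$
|M_{j_lj_i}|\le4d\rho\quad(l\le i),\qquad
|M_{j_lj_i}|\le16d\rho\Big(\frac{\Delta_l}{\Delta_i}-1\Big)\quad(l>i\ge2).
$$
Apply Lemma 2.2 to $2d$ consecutive indices. In view of (3.2), it yields
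$$
\frac{\Delta_{i+2d-1}}{\Delta_i}\ge1+\frac{\kappa^2}{512d^4}\qquad(i\ge2).
$$
Since $\gamma\le\Delta_i\le1$ for $i\ge2$, each class contains $O(d^5L)$ intervals. As $d\le L$, the claim follows. Hence a set $P(a)$ of at most $W$ integers meets all the intervals $(j(a,n),n]$.

*Step 4: counting.* Given $n\in I$, start at $a_0$. As long as $a_i<n$, choose
$$
a_{i+1}\in P(a_i)\cap(j(a_i,n),n].
$$
Each move passes an element of the support of $\nu^n$. Thus we reach $n$ in at most $d+1$ moves. The sets $P(a)$ do not depend on $n$, so $I$ has at most $1+W+\dots+W^{d+1}$ elements. Therefore $N\le2d(W+1)^{d+1}$. □

**Theorem 3.2.** *Suppose that the problem is consistent and $\inf_n\theta_n>0$. Then*
$$
\varepsilon_n=O(n^{-s})\qquad\text{for every }s<\frac1{25q\,\omega(A)},
$$
*where $1/0=\infty$. Under Slater's condition, also $\|x_n-z_0\|=O(n^{-s/q})$, and both estimates hold for the scheme of Theorem 1.1.*

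*Proof.* We may assume $\omega(A)<\infty$ and normalize as in Lemma 3.1. Fix $\omega>\omega(A)$. Put $\epsilon=\varepsilon_n$, which tends to $0$, and $L=\log(1/\epsilon)$. The least $d$ with $c_d(A)<\epsilon^{2q+3}$ satisfies
$$
d\le\big((2q+3)\omega+o(1)\big)L/\log L.
$$
By Lemma 3.1,
$$
\log n\le\big(7(2q+3)\omega+o(1)\big)L\le25q\omega L
$$
for large $n$. This proves the first assertion. The others follow from Lemma 2.1(2), which also shows that the numbers (1.2) are bounded away from zero. □

We turn to the converse. The next lemma provides a run of $p^p$ points in dimension $5p$. Like the example of Klee and Minty [6], it simulates a counter. Its $p$ digits take $p$ values each, and they share a common supply of $O(p)$ coordinates.

**Lemma 3.3.** *Let $p\ge2$, $N=p^p$ and $S=10^{4p}N$. There exist $v_1,\dots,v_N\in\mathbb R^{5p}$ with $|v_m|^2\le S$, numbers $t_1,\dots,t_N\in[0,S]$, and $24^p$-Lipschitz affine functions $g_1,\dots,g_{N-1}$ with the following properties.*

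(1) *$g_m(v_m)\ge1$; $g_j(v_m)\le0$ for $j<m$; and $g_j(v_m)\le g_m(v_m)/2$ for $j>m$.*

(2) *For each $n$ there are $\mu_j\ge0$, $j<n$, with $\sum_j\mu_j\le S$ and $\mu_jg_j(v_n)=0$, such that*
$$
t_m-t_n+\sum_{j<n}\mu_jg_j(v_m)\ge1+\max\{0,\langle v_n,v_n-v_m\rangle\}\qquad(m\ne n). \tag{3.7}
$$

*Proof.* Consider the tree of words of length at most $p$ over $\{1,\dots,p\}$. Identify its leaves, in lexicographic order, with $1,\dots,N$. Write $w_s$ for the $s$-th letter of $w$ and $w|s$ for its prefix of length $s$. If the last letter of $w$ is less than $p$, let $w^+$ be the next sibling of $w$, and call $w$ the *left neighbor* of $w^+$.

Colour the nonempty words, starting from the root. Give the children of $w$ distinct colours, different from the colours of

- the nonempty prefixes of $w$, including $w$;
- the left neighbors of these prefixes;
- the siblings of $w$.

At most $3p$ colours are forbidden, so $4p$ colours suffice. Let $b(w)\in\mathbb R^{4p}$ be the coordinate vector of the colour of $w$. Put $\beta=100\sqrt p$ and $r_s=\beta^{p-s}$, so that $S=\beta^{2p}$. For a leaf $m$, define
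$$
v_m=\Big(\sum_{s=1}^pr_sb(m|s),\ \frac{m_1}p,\dots,\frac{m_p}p\Big),\qquad
t_m=32\sum_{s=1}^pr_s^2m_s.
$$
Then $|v_m|^2\le3r_1^2\le S$ and $0\le t_m\le64pr_1^2\le S$.

For a word $w$ of length $s$, let $X_w$ be the linear functional which takes the coordinate of its colour and divides it by $r_s$. Put $\chi_0=\chi_1=1$ and $\chi_h=\beta^h$ for $h\ge2$. We have $X_w(v_m)\ge0$, and the colouring rules give
$$
\begin{aligned}
X_w(v_m)&=1&&\text{if }m|s=w,\\
X_w(v_m)&=0&&\text{if }m|s=w^+,\\
X_w(v_m)&\le\beta^{-2}&&\text{if $m$ first differs from $w$ at position }s,\\
X_w(v_m)&\le\chi_{s-k}&&\text{if $m$ first differs from $w$ at position }k<s.
\end{aligned}\tag{3.8}
$$
Indeed, the colours along a branch are distinct. In the third case, the colour of $w$ cannot occur on the branch $m$ before level $s+2$. In the fourth it cannot occur before level $k$, nor at level $k$ if $k=s-1$.

Let $\pi_h=8^h\chi_h$, and let $\xi_1,\dots,\xi_p$ be the last $p$ coordinate functions. For $w$ of length $s$ with $w_s<p$, define
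$$
H_w=1+\frac{1-X_{w^+}}{4p}+\frac12\Big(\frac{w_s+1}p-\xi_s\Big)-\sum_{l=1}^s\pi_{s-l}(1-X_{w|l}).
$$
Since $\pi_{s-l}/r_l\le8^{s-l}$, this function is $8^s$-Lipschitz.

Suppose first that $m$ first differs from $w$ at position $k<s$, and put $h=s-k$. At $v_m$, the terms of the last sum with $l<k$ vanish. The term $l=k$ lies between $(1-\beta^{-2})\pi_h$ and $\pi_h$. Since $\chi_i\chi_j\le\chi_{i+j}$, the later terms have total absolute value at most $\pi_h/7$. The first three terms of $H_w$ have total absolute value at most $3/2+\chi_h/8\le\pi_h/4$. Thus
$$
-2\pi_{s-k}\le H_w(v_m)<0. \tag{3.9}
$$

Suppose instead that $m$ and $w$ agree before position $s$. Then
$$
H_w(v_m)=X_w(v_m)+\frac{1-X_{w^+}(v_m)}{4p}+\frac{w_s+1-m_s}{2p}.
$$
By (3.8) and $\beta^{-2}\le1/(4p)$,
$$
H_w(v_m)\
\begin{cases}
\le1/2,&m_s<w_s,\\
\in[1,3/2],&m_s=w_s,\\
=0,&m_s=w_s+1,\\
\le0,&m_s>w_s+1.
\end{cases}\tag{3.10}
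$$
Moreover,
$$
H_w(v_m)\ge\frac{w_s+1-m_s}{2p}+\frac1{8p}\qquad\text{if }m_s\ne w_s+1. \tag{3.11}
$$

For a leaf $j<N$, let $s(j)$ be its last position with a letter less than $p$, and put
$$
g_j=3^{s(j)}H_{j|s(j)}.
$$
The leaf $j$ is the last leaf with prefix $j|s(j)$. Hence (3.9) and (3.10) give the first two assertions of (1). If $j>m$ and $g_j(v_m)>0$, then $m$ agrees with $j$ before position $s(j)$, and $m_{s(j)}\le j_{s(j)}<p$. So $s(j)\le s(m)$, and in case of equality $m_{s(j)}<j_{s(j)}$. In both cases (3.10) gives $g_j(v_m)\le3^{s(m)}/2$. This proves (1).

Fix a leaf $n$. For each $s$ with $n_s>1$, give the weight $64pr_s^2$ to $H_w$, where $w$ is the left neighbor of $n|s$. This function vanishes at $v_n$ and equals $3^{-s}g_j$ for some $j<n$. The resulting weights $\mu_j$ have total at most $128pr_1^2\le S$.

Let $m$ first differ from $n$ at position $k$, and split the left side of (3.7) according to the level $s$. Levels $s<k$ contribute zero. Level $k$ contributes at least $8r_k^2$; this follows from (3.11) if $n_k>1$ and is immediate if $n_k=1$. By (3.9), level $k+h$ contributes at least $-160p\pi_h\beta^{-2h}r_k^2$. Since
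$$
160p\sum_{h\ge1}\pi_h\beta^{-2h}\le160p\cdot136\beta^{-2}<4,
$$
the left side of (3.7) is at least $4r_k^2$.

Finally, the common part of $v_m$ and $v_n$, coming from the levels $s<k$, is orthogonal to their remaining parts. All coordinates are nonnegative, so
$$
\langle v_n,v_n-v_m\rangle\le\sum_{s\ge k}(r_s^2+1)\le3r_k^2.
$$
As $r_k\ge1$, (3.7) follows. □

Next we transfer this configuration to a given operator. Let $\|A\|=1$, let $A$ have infinite rank, and fix a unit vector $e\in E$. Write $Gx=J_Ex/\|x\|$. If $\|x-e\|\le1/4$, then
$$
1/2\le\langle e,Gx\rangle\le1. \tag{3.12}
$$

A *chain* consists of points $x_1,\dots,x_N$ within $1/4$ of $e$ and continuous affine functions $\lambda_1,\dots,\lambda_{N-1}$ on $F$. We require that each $\lambda_j$ be invariant under translation by $Ae$, and that $L_j=\lambda_j\circ A$ satisfy the following conditions.

(C1) $L_m(x_m)>0$; $L_j(x_m)\le0$ for $j<m$; and $L_j(x_m)\le L_m(x_m)/2$ for $j>m$.

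(C2) For each $n$ there are multipliers $\mu_j^n\ge0$, $j<n$, with $\mu_j^nL_j(x_n)=0$ and
$$
\langle x_m-x_n,Gx_n\rangle+\sum_{j<n}\mu_j^nL_j(x_m)>0\qquad(m\ne n).
$$

We regard the multipliers as part of the chain and call $\max_n\sum_j\mu_j^n$ its *mass*. With $N=p^p$ and $c=c_{6p}(A)$, we distinguish three cases:

(a) $E$ is arbitrary and $b_p=10^{-20p}c^2N^{-2}$;

(b) $E$ is a Hilbert space and $b_p=10^{-20p}c^2N^{-1}$;

(c) $E$ is a Hilbert space and $b_p=10^{-20p}cN^{-1/2}$.

**Lemma 3.4.** *Let $\|z-e\|\le1/8$, let $0<\delta\le1/8$, and let $E_0$ be a closed subspace of finite codimension containing $e$. In each of the cases (a)–(c), for all large $p$, there is a chain of $N=p^p$ points in $z+E_0$, all within $\delta$ of $z$, such that every $\lambda_j$ is $\delta$-Lipschitz and $L_j(x_j)\ge2b_p$. In cases (a) and (b), its mass is at most $\delta$.*

*Proof.* Take the data of Lemma 3.3, and apply Lemma 2.3 with $d=5p$ and $c=c_{6p}(A)$. This is allowed for large $p$. We shall choose a point $z'$, numbers $\eta,\eta'>0$, and a linear map $\widetilde U$ such that $\widetilde U-U$ takes values in $\mathbb Re$. Put $\tau=10^{-5p}c\eta$ and
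$$
x_m=z'+\eta\widetilde Uv_m+\eta't_me,\qquad
\lambda_j(y)=\tau g_j\big(\eta^{-1}V(y-Az')\big).
$$
Then $L_j(x_m)=\tau g_j(v_m)$, so (C1) holds and $L_j(x_j)\ge\tau$. The Lipschitz constants are at most $10^{-5p}24^p4^{5p+1}$, which tends to zero.

By (3.7), condition (C2) holds with multipliers $\eta'\langle e,Gx_n\rangle\mu_j/\tau$ as soon as
$$
\eta\langle\widetilde U(v_n-v_m),Gx_n\rangle
<\eta'\langle e,Gx_n\rangle\big(1+\max\{0,\langle v_n,v_n-v_m\rangle\}\big). \tag{3.13}
$$
The mass is then at most $S\eta'/\tau$.

In cases (b) and (c), use $E_0\cap\{z,e\}^\perp$ in Lemma 2.3 and take $U$ isometric. Set $z'=z$, $\widetilde U=U$, $\eta'=2\eta^2$, and
$$
\eta=10^{-6p}c/S\quad\text{in case (b)},\qquad
\eta=1/(p\sqrt S)\quad\text{in case (c)}.
$$
Then $\|x_m-z\|\le\eta\sqrt S+2\eta^2S\to0$. We have
$$
\langle U(v_n-v_m),x_n\rangle=\eta\langle v_n-v_m,v_n\rangle,\qquad \langle e,x_n\rangle\ge3/4,
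$$
and (3.13) follows. In both cases $\tau\ge2b_p$. In case (b) the mass is at most $2\cdot10^{-p}$.

In case (a), consider the convex, $2$-Lipschitz function
$$
\Phi(v,t)=\|z+Uv+te\|
$$
on $\mathbb R^{d+1}$. Let $w_0$ maximize $\Phi(w)-p|w|^2$, and let $z'$ be the corresponding point of $z+E_0$. Then $|w_0|\le2/p$ and $\|z'-z\|\le4/p$. By convexity and maximality,
$$
0\le\Psi(w):=\Phi(w_0+w)-\Phi(w_0)-\langle\nabla\Phi(w_0),w\rangle\le p|w|^2.
$$
Near $0$ the function $\Psi$ is differentiable, and for $|w'|=|w|$ we have $\langle\nabla\Psi(w),w'\rangle\le\Psi(w+w')\le4p|w|^2$. Hence
$$
|\nabla\Psi(w)|\le4p|w|. \tag{3.14}
$$
Now put
$$
\widetilde Uv=Uv-\frac{\langle Uv,Gz'\rangle}{\langle e,Gz'\rangle}e,\qquad
\eta=10^{-6p}c/S^2,\qquad \eta'=200p\eta^2S.
$$
Then $\langle\widetilde Uv,Gz'\rangle=0$. By (3.12), the coordinate vector of $\widetilde Uv$ in $\mathbb R^{d+1}$ has norm at most $3|v|$. For large $p$, that of $x_n-z'$ has norm at most $3\eta\sqrt S+\eta'S\le4\eta\sqrt S$. In particular, all $x_n$ are within $\delta$ of $z$. By (3.14),
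$$
\eta|\langle\widetilde U(v_n-v_m),Gx_n\rangle|\le96p\eta^2S<\eta'/2,
$$
which gives (3.13). Finally, $\tau=10^{-19p}c^2N^{-2}\ge2b_p$, and the mass is at most $200p\,10^{-p}$. □

**Theorem 3.5.** *Let $\|A\|=1$, let $A$ have infinite rank, and let $\mathcal P\subset\mathbb N$ be infinite. In each of the cases (a)–(c), there is a consistent problem such that (1.1), with $u=0$ and full cuts, satisfies*
$$
\varepsilon_{p^p}\ge b_p\qquad\text{for infinitely many }p\in\mathcal P.
$$
*In cases (a) and (b), the problem can be chosen to satisfy Slater's condition.*

*Proof.* Choose a unit functional $f\in F^*$ and $h\in E$ with $f(Ah)=-1$. Take the unit vector $e$ in $\ker A^*f$. Fix $0<\delta_*\le1/10$ with $\delta_*\|Ah\|\le1/2$.

*Step 1: joining chains.* Start with the chain consisting of the single point $e$. At stage $i$, let $z$ be the last point of the present chain and let $\mu_j^z$ be its multipliers. Let $E_0$ be the common kernel of $A^*f$ and the linear parts of the present $L_j$. Replace $z$ by a chain from Lemma 3.4, with a sufficiently small $\delta\le2^{-i}\delta_*$ and a large $p\in\mathcal P$. We check that the result is a chain.

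The old $L_j$ have the same values at the new points as at $z$. Each new $L_j$ is nonpositive at the new last point, and hence is at most $\delta$ at the old points. So (C1) holds for small $\delta$. For an old $n$, the strict inequalities in (C2) persist by continuity.

For a new $n$, use its multipliers from Lemma 3.4, together with $\Lambda\mu_j^z$ on the old functions. The added terms vanish at all new points. It remains to check (C2) at an old point $x_m\ne z$.

In cases (a) and (b), take $\Lambda=1$. The new functions with positive multipliers vanish at $x_n$, so together they contribute at least $-\delta^2$. The function $x\mapsto\langle x_m-x,Gx\rangle$ is continuous. Thus the required inequality follows from the one for $z$ when $\delta$ is small.

In case (c), condition (C2) for $x_m$ gives $\langle z-x_m,Gx_m\rangle>0$, and so $\|z\|>\|x_m\|$. Condition (C2) for $z$ then forces $\sum_j\mu_j^zL_j(x_m)>0$. A sufficiently large $\Lambda$ therefore works.

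Continuing, we obtain infinite sequences $\{x_n\}\subset\ker A^*f$ and $\{\lambda_n\}$ satisfying (C1) and (C2). The points converge to some $x_\infty$, and every $\lambda_n$ is $\delta_*$-Lipschitz. In cases (a) and (b), $\sum_j\mu_j^n\le1$ for all $n$.

Since $b_p\to0$, we may choose the successive $p$ increasing and so large that $2b_p$ is below all earlier values $L_n(x_n)$. Each stage adds $p^p-1$ permanent points. Hence, for every chosen $p$ after the first,
$$
L_n(x_n)\ge2b_p\qquad(n\le p^p). \tag{3.15}
$$

*Step 2: the sets.* Put $\psi_j=f+\lambda_j$, so that $\psi_j(Ax_m)=L_j(x_m)$, and let
$$
D=\{y\in F:\psi_j(y)\le0\text{ for all }j\}.
$$
In case (c), let $C$ be the closed convex hull of $\{x_n\}$. In cases (a) and (b), include in this hull also the point
$$
\hat x=x_\infty+h+(2\|h\|+5)e.
$$
By (C1), $x_\infty\in C\cap A^{-1}D$. Since $-1/2\le L_j(x_\infty)\le0$, we have
$$
-2\le\psi_j(A\hat x)\le-1/2\qquad\text{for all }j.
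$$
The $\psi_j$ are uniformly Lipschitz, so $A\hat x$ is an interior point of $D$.

We claim that
$$
\langle x-x_n,Gx_n\rangle+\sum_{j<n}\mu_j^n\psi_j(Ax)\ge0,\qquad\forall x\in C. \tag{3.16}
$$
At $x=x_m$ this follows from (C2). At $x=\hat x$, in cases (a) and (b), the first term is at least $2$ by (3.12), and the sum is at least $-2$. The claim follows by convexity and continuity.

*Step 3: the iterates.* Let $\psi_n'$ be the linear part of $\psi_n$, and let $w_n\in F$ be a unit vector with $\psi_n'(w_n)=\|\psi_n'\|$. Put
$$
y_n=Ax_n-\frac{L_n(x_n)}{\|\psi_n'\|}w_n.
$$
Then $y_n$ is a nearest point to $Ax_n$ in the half-space $\{\psi_n\le0\}$. For $j\ne n$,
$$
\psi_j'(w_n)\ge\|\psi_n'\|-1/5\ge\|\psi_n'\|/2.
$$
Together with (C1), this gives $\psi_j(y_n)\le0$. Hence $y_n\in D$, and so $y_n=P_DAx_n$.

By smoothness, $J_Fw_n=\psi_n'/\|\psi_n'\|$. Thus the full cut at $x_n$ is $\{x:\psi_n(Ax)\le0\}$, and the residual at $x_n$ is at least $L_n(x_n)/2$. By (C1) and (3.16), $x_n$ is the point of least norm in
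$$
\{x\in C:\psi_j(Ax)\le0\text{ for }j<n\}.
$$
By induction, (1.1) generates exactly $\{x_n\}$. The conclusion follows from (3.15). □

We can now prove the characterization. Let $s(A)$ be the supremum of the numbers $s$ such that, with full cuts, $\varepsilon_n=O(n^{-s})$ for every consistent problem and every $u\in E$.

**Theorem 3.6.** *Let $E$ be smooth and $q$-uniformly convex, let $F$ be smooth, strictly convex and reflexive, and let $A:E\to F$ be a nonzero bounded linear operator. Then*
$$
\max\Big\{\frac1q,\frac1{25q\,\omega(A)}\Big\}\le s(A)\le2+\frac{12}{\omega(A)}. \tag{3.17}
$$
*Moreover, for (1.1) with full cuts, the following are equivalent:*

(i) *$\log(1/c_k(A))/(k\log k)\to\infty$;*

(ii) *$\varepsilon_n=O(n^{-s})$ for every consistent problem, every $u$ and every $s>0$;*

(iii) *$\|x_n-z_0\|=O(n^{-s})$ for every problem satisfying Slater's condition, every $u$ and every $s>0$.*

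*Proof.* We may assume $\|A\|=1$. Lemma 2.1 and Theorem 3.2 give the left inequality of (3.17) and the implications (i) ⇒ (ii) ⇒ (iii).

Suppose that $\omega=\omega(A)\in(0,\infty]$. Then $A$ has infinite rank, and $c_k(A)\ge k^{-(1/\omega+o(1))k}$ along an infinite sequence of integers $k$. Put $p=\lfloor k/6\rfloor$ and $N=p^p$. Along the resulting infinite set $\mathcal P$,
$$
c_{6p}(A)\ge N^{-6/\omega-o(1)},\qquad 10^{20p}=N^{o(1)}. \tag{3.18}
$$
Case (a) of Theorem 3.5 gives one problem satisfying Slater's condition for which
$$
\|x_N-z_0\|\ge\rho_N\ge\varepsilon_N\ge N^{-2-12/\omega-o(1)}
$$
for infinitely many $N$. This proves the right inequality of (3.17) and shows that (iii) fails. □

**Theorem 3.7.** *Let $E$ be a Hilbert space. Then $s(A)\le1/2+6/\omega(A)$. Suppose further that $\omega(A)=\infty$, which holds if $c_k(A)\ge a^k$ for some $a>0$ and infinitely many $k$. Then, with full cuts:*

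(1) *$\varepsilon_n=O(n^{-1/2})$ for every consistent problem, and there is a consistent problem for which $\varepsilon_n=O(n^{-s})$ fails for every $s>1/2$;*

(2) *$\varepsilon_n=O(1/n)$ under Slater's condition, and there is a problem satisfying Slater's condition for which $\varepsilon_n=O(n^{-s})$ fails for every $s>1$.*

*Proof.* The two $O$-estimates are in Lemma 2.1. For the other assertions, insert (3.18) into cases (c) and (b) of Theorem 3.5. □

Above the threshold, our estimates also determine the order of $\log(1/\varepsilon_n)$ in the worst case for a natural scale of operators.

**Corollary 3.8.** *Suppose that $\log(1/c_k(A))$ lies between two positive multiples of $k^a$ for large $k$, where $a>1$. With full cuts, every consistent problem satisfies*
$$
\varepsilon_n\le\exp\Big(-K^{-1}\Big(\frac{\log n}{\log\log n}\Big)^a\Big)
$$
*for large $n$. Some problem satisfying Slater's condition has*
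$$
\varepsilon_n\ge\exp\Big(-K\Big(\frac{\log n}{\log\log n}\Big)^a\Big)
$$
*for infinitely many $n$.*

*Proof.* In Lemma 3.1 we can take $L=\log(1/\varepsilon_n)$ and $d=O(L^{1/a})$. Thus $\log n\le KL^{1/a}\log L$, which gives the first estimate. In case (a) of Theorem 3.5 we have $b_p\ge\exp(-Kp^a)$, and $p\sim\log N/\log\log N$ for $N=p^p$. This gives the second. □

For example, let $A=e^{t\Delta}$, $t>0$, be the Dirichlet heat operator on $L^2$ of a cube in $\mathbb R^m$. Then $\log(1/c_k(A))$ is of order $k^{2/m}$. For $m=1$, Corollary 3.8 applies with $a=2$, so the best residual with full cuts decays superpolynomially for every consistent problem. For $m\ge2$, Theorem 3.7 gives $s(A)=1/2$, the same value as for the identity operator of $L^2$.

Two questions remain open. The first is the exact value of $s(A)$ when $0<\omega(A)<\infty$. The second is whether (1.3) is also necessary for superpolynomial convergence of the constant-step scheme of Theorem 1.1 under Slater's condition.
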